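# The Minimax Rate of Private Clustering-Based Meta Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study meta learning with several meta models under task-level differential privacy. Each of $K$ tasks has a convex Lipschitz meta loss in $d$ dimensions and uses the best of $q$ published meta models. The resulting objective is non-convex, and Zhou and Bassily, who proposed a private heuristic for it, left its accuracy open. We determine the minimax excess empirical loss up to logarithmic factors. For $q\ge2$, $d\gtrsim\log q$ and $\kappa=\epsilon K/q\gtrsim\sqrt d$, it is

$$\frac{\sqrt d}{\kappa}+\min\Big\{\frac d\kappa,\ \frac1{\kappa^{1/3}}\Big\}.$$

The first term is the cost of privacy for $q$ known clusters of equal size. The second is the cost of not knowing the clusters, and it is negligible in high dimension. Thus $\tilde O(q\sqrt d/\epsilon)$ tasks suffice for any constant accuracy, whereas generic non-convex methods need about $qd/\epsilon$. The guarantee is relative to the global optimum and requires no smoothness, strong convexity, cluster separation or warm start. We also bound the population loss and the transfer risk. Our main tool is a dimension-free variant of the exponential mechanism whose privacy follows from reverse hypercontractivity. The upper bounds are statistical: this mechanism is not computationally efficient.

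## 1 Introduction

In meta learning with biased regularization, a server uses the data of many tasks to learn a bias vector, and a new task regularizes its own model towards that vector [2]. When the tasks belong to users, the published vector should protect each task's entire dataset. Zhou and Bassily [1] showed that for a single meta model this is a private convex optimization problem, with privacy cost of order $\sqrt d/(\epsilon K)$.

One vector cannot describe a population made of several groups. For such populations, [1] proposed learning $q$ meta models by minimizing

$$\frac1K\sum_{i=1}^K\min_{j\in[q]}f_i(h_j),\tag{1}$$

where $f_i$ is the convex meta loss of task $i$. They proved that an alternating algorithm for (1) is private, observed that it performs well, and asked for an accuracy analysis. The same objective underlies clustered federated learning [3, 4], and it includes $k$-means, $k$-median and mixed linear regression.

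The basic question is what accuracy any private algorithm can achieve. The privacy cost of convex optimization grows with the square root of the dimension [5], while that of general non-convex optimization grows linearly [6]. We show that (1) exhibits both behaviors, with a dimension-free regime between them. Our contributions are as follows.

- We give a task-level $(\epsilon,\delta)$-differentially private (DP) algorithm whose excess empirical and population losses are $\tilde O(\sqrt d/\kappa+\kappa^{-1/3})$, for arbitrary convex Lipschitz meta losses (Theorem 6).

- We prove a lower bound that matches the better of this algorithm and the exponential mechanism (Theorem 8). Excess empirical loss $\alpha$ therefore takes
$$K=\tilde\Theta\Big(\frac q{\epsilon\alpha}\big(\sqrt d+\min\{d,\alpha^{-2}\}\big)\Big)$$
tasks.

- We derive a transfer risk bound in terms of the clustered task similarity of [1] (Theorem 7).

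- We introduce a mechanism that releases a near-minimizer of any low-sensitivity cost plus independent Gaussian noise. Its loss in cost does not depend on the dimension or the number of candidates (Theorem 3).

**Related work:** For unrestricted convex $f_i$, the best earlier guarantee we know treats (1) as a generic Lipschitz objective in $qd$ variables. The exponential mechanism [7] then gives excess empirical loss $\tilde O(qd/(\epsilon K))$, with an additional $\sqrt{qd/K}$ for the population loss [6]. The analysis of private clustered federated learning in [8] assumes smoothness, strong convexity, separation and a warm start.

For $k$-means and $k$-median, [9] obtains a $(1+\gamma)$-approximation with normalized additive error $\tilde O_\gamma((q\sqrt d+q^2)/(\epsilon K))$. That work finds the clusters in a random projection of the data and then computes centers in the original space. We follow the same broad division into selection and recovery. However, a general convex loss cannot be evaluated from a random projection of its argument, so both steps need different methods.

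Our recovery step answers adaptive linear queries using a hierarchy of independent estimators in which neighboring levels correct each other. Gribelyuk et al. [10] use such a hierarchy for adaptive data analysis, and Nikolov and Tang [11] use a layered construction for private adaptive queries. In our setting the queries are themselves gradients of private losses, so the corrections must also protect the tasks that ask them. For this we combine tree aggregation [12, 13], description-length arguments [14] and the perceptron potential. Our lower bounds build on fingerprinting [15], the hardness of private selection [16], and Feldman's convex functions indexed by subsets of a code [17].

## 2 Preliminaries

**Distributional setup:** We use the model of [1]. Task distributions $\mu_1,\dots,\mu_K$ are drawn i.i.d. from a meta distribution $\rho$, and task $i$ holds $Z_i\sim\mu_i^n$. For a loss $\ell(w,z)$, the population and empirical risks are $R_\mu$ and $R_Z$. The excess transfer risk of a base learner with output $\hat w$ on a fresh task $\mu\sim\rho$ is $\mathbf E[R_\mu(\hat w)-\min_{\mathcal W}R_\mu]$.

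**Task similarity metric:** With $W_\mu=\arg\min_{\mathcal W}R_\mu$, let
$$V_c^2=\min_{h_1,\dots,h_q\in\mathcal W}\mathbf E_{\mu\sim\rho}\min_j\operatorname{dist}(h_j,W_\mu)^2 .$$

**Task-level differential privacy:** Two inputs are neighbors if they differ in one task. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in\mathcal O]\le e^\epsilon\Pr[\mathcal A(S')\in\mathcal O]+\delta$ for all neighbors $S,S'$ and events $\mathcal O$. Throughout, $0<\epsilon\le1$ and $0<\delta\le1/K$. The notation $\tilde O$ hides factors polylogarithmic in $K,d,1/\delta$.

We use the following standard facts.

* **(F1)** [18] Gaussian noise of variance $\sigma^2$ on a query of $\ell_2$-sensitivity $\Delta$ gives Rényi divergence $D_a\le a\Delta^2/(2\sigma^2)$. Bounds on $D_a$ add under adaptive composition. A bound $D_a\le c$ implies $(c+\frac{\log(1/\delta)}{a-1},\delta)$-DP.
* **(F2)** [19] Suppose $\mathcal A$ is $(\epsilon,\delta)$-DP on $m$ tasks and $K\ge2m$. Running it on $m$ tasks sampled with replacement from $K$ tasks is $(6\epsilon m/K,\ 4e^{6\epsilon m/K}m\delta/K)$-DP.
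* **(F3)** Let $x$ be the output of a $(1,\delta)$-DP algorithm on independent tasks, let $f_i'$ be an independent copy of $f_i$, and let $\psi$ take values in $[0,1]$. Then each of $\mathbf E\psi(f_i,x)$ and $\mathbf E\psi(f_i',x)$ is at most $e$ times the other plus $\delta$. This follows by exchanging $f_i$ and $f_i'$.

**Assumption 1.** *(Convex-Lipschitz-Bounded models) The set $\mathcal W\subset\mathbb R^d$ is closed and convex with diameter at most $M$, and every $\ell(\cdot,z)$ is convex and $L$-Lipschitz.*

## 3 Learning with Multiple Meta Models

**Base learner:** Given a bias $h_j\in\mathcal W$, a task computes $w_{h_j}(Z)=\arg\min_{w\in\mathcal W}R_Z(w)+\frac\lambda2\|w-h_j\|^2$. The minimum value is the meta loss $L_Z(h_j)$. It is convex and $\min\{2L,\lambda M\}$-Lipschitz on $\mathcal W$, by [1, Proposition 2].

**Meta algorithm:** We allow the input to be any sequence $S=(f_1,\dots,f_K)$ of convex $G$-Lipschitz functions on $\mathcal W$, such as $f_i=L_{Z_i}$. For $h=(h_1,\dots,h_q)\in\mathcal W^q$ and a distribution $P$ over such functions, write
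$$\phi_f(h)=\min_jf(h_j),\qquad F_S(h)=\frac1K\sum_i\phi_{f_i}(h),\qquad F_P(h)=\mathbf E_{f\sim P}\,\phi_f(h).$$
An output $x\in\mathcal W^q$ has *excess empirical loss* $\mathbf EF_S(x)-\min F_S$. When $S\sim P^K$, it has *excess population loss* $\mathbf EF_P(x)-\min F_P$.

**Theorem 2.** *(Minimax rate) There is an absolute constant $C$ such that the following holds. Let $q\ge2$, $d\ge C\log q$, $\kappa=\epsilon K/q\ge C$ and $\delta\le1/(CK)$. For a worst-case $\mathcal W$, the minimax excess empirical loss of task-level $(\epsilon,\delta)$-DP algorithms is*
$$\tilde\Theta\left(GM\cdot\min\Big\{1,\ \frac{\sqrt d}\kappa+\min\Big\{\frac d\kappa,\ \kappa^{-1/3}\Big\}\Big\}\right).$$
*If $\kappa\le d^{3/2}$, this is also the minimax excess population loss.*

The rate has three nontrivial regimes.

| Range of $\kappa$ | Rate divided by $GM$ | Comparison |
|---|---|---|
| $d^{1/2}\le\kappa\le d^{3/4}$ | $\sqrt d/\kappa$ | convex rate |
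| $d^{3/4}\le\kappa\le d^{3/2}$ | $\kappa^{-1/3}$ | independent of $d$ |
| $\kappa\ge d^{3/2}$ | $d/\kappa$ | general non-convex rate |

The upper bound $\tilde O(GMd/\kappa)$ is the exponential mechanism on an $(M/K)$-net for each model. The rest of Theorem 2 follows from Theorems 6 and 8.

**Normalization:** By translating, rescaling and subtracting constants, we may take $G=M=1$, $0\in\mathcal W$ and $f(0)=0$. Then $\|h\|^2\le q$, $|\phi_f(h)|\le1$ and $|\phi_f(h)-\phi_f(h')|\le1$ on $\mathcal W^q$. We extend $f$ to the convex 1-Lipschitz function $x\mapsto\min_{w\in\mathcal W}f(w)+\|x-w\|$ on $\mathbb R^d$.

## 4 Private Clustering-Based Meta Learning

The algorithm has two stages. The first selects a nearly optimal $h\in\mathcal W^q$ and releases only a noisy copy of it. The second uses that copy to build meta models that serve the tasks almost as well as $h$.

### 4.1 The blurred exponential mechanism

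Let $H\subset\mathbb R^D$ be a finite set of vectors of norm at most $R$. Let $c_S:H\to\mathbb R$ be a cost with $|c_S-c_{S'}|\le\Delta$ for all neighbors. Fix $\tau>0$ and $a>1$. Write $\gamma_h$ for the density of $\mathcal N(h,\tau^2\mathbb I)$, and $p_\pi=\sum_h\pi(h)\gamma_h$ for a distribution $\pi$ on $H$. The mechanism computes a minimizer $\pi_S$ of
$$\mathcal J_S(\pi)=\sum_h\pi(h)c_S(h)+\mathrm{KL}(p_\pi\,\|\,\gamma_0).$$
It then draws $h\sim\pi_S$ and releases $y\sim\mathcal N(h,a\tau^2\mathbb I)$. The released noise is larger than the noise used in the objective.

**Theorem 3.** *(Dimension-free selection) On neighboring inputs, the laws of $y$ satisfy $D_a\le2\Delta$. Moreover,*
$$\mathbf E\,c_S(h)\le\min_Hc_S+R^2/(2\tau^2).$$

*Proof.* The second claim follows by comparing $\pi_S$ with a point mass, since $\mathrm{KL}\ge0$.

For privacy, let $p=p_{\pi_S}$ and $p'=p_{\pi_{S'}}$, and let $\mathcal J^*_S$ be the optimal value. Differentiate $\mathcal J_S$ at $\pi_S$ towards the point mass at $h$. This is valid because $|\log(p_\pi/\gamma_0)|$ grows at most linearly, uniformly in $\pi$. We get
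$$c_S(h)+\mathbf E_{\gamma_h}\log(p/\gamma_0)\ge\mathcal J_S^*\qquad\text{for all }h\in H.$$
The average of the left side under $\pi_S$ equals $\mathcal J_S^*$, so equality holds on the support of $\pi_S$. Compare this equality with the inequality for $S'$, and use $|\mathcal J_S^*-\mathcal J_{S'}^*|\le\Delta$. With $\psi=p'/p$, this gives
$$\mathbf E_{\gamma_h}\log\psi\ge-2\Delta\qquad\text{for every }h\in\operatorname{supp}\pi_S.\tag2$$

Fix such an $h$. Let $X\sim\gamma_h$ and $Y=X+\mathcal N(0,(a-1)\tau^2\mathbb I)$. Let $\Gamma_h$ be the density of $Y$, and put $\psi_h(y)=\mathbf E[\psi(X)\mid Y=y]$. Borell's reverse hypercontractive inequality [20] states that $\|\psi_h(Y)\|_{r'}\ge\|\psi(X)\|_r$ for $r'<r<1$, provided the squared correlation of $X$ and $Y$ is at most $(1-r)/(1-r')$. Here $\|\cdot\|_0$ is the geometric mean. Our squared correlation is $1/a$, so we may take $r=0$ and $r'=1-a$. By (2),
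$$\int\Gamma_h\,\psi_h^{1-a}\le e^{2\Delta(a-1)}.$$

The output density on $S$ is $Q=\sum_h\pi_S(h)\Gamma_h$. Since $p'=\psi p$, the output density on $S'$ is $Q'=\sum_h\pi_S(h)\Gamma_h\psi_h$. Thus $Q'/Q$ is a weighted average of the $\psi_h$, and Jensen's inequality gives
$$\int Q\,(Q'/Q)^{1-a}\le\sum_h\pi_S(h)\int\Gamma_h\psi_h^{1-a}\le e^{2\Delta(a-1)}.\qquad\square$$

### 4.2 Recovering meta models from the noisy copy

For target accuracy $\alpha$, we can afford noise of size about $\alpha$ in each coordinate of $y$. This can put $y$ far from $h$, so $f_i(y_j)$ is not informative. However, $y$ estimates any fixed linear functional of $h$ well. Convexity bounds $f_i(x_j)-f_i(h_j)$ by such a functional, namely $\langle\nabla f_i(x_j),x_j-h_j\rangle$, so we use $y$ to steer noisy gradient descent towards $h$.

The difficulty is that later gradients depend on the noise in $y$. We therefore split $y$ into independent copies arranged in levels, and let each level correct the one below it. Corrections become geometrically rarer at higher levels, so the top copy remains accurate.

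We first treat $\epsilon=1$. Let $\Lambda=\lceil C_0\log(2K/\delta)\rceil$ for a large constant $C_0$, and let $\alpha=\Lambda^7(q/K)^{1/3}$. If $\alpha\ge1$, the algorithm returns $0$. Otherwise, let $N=2^b$ be the largest power of two that is at most $K$. Divide the rounds $1,\dots,N$ into $T$ equal consecutive epochs, where $T$ is the smallest power of two that is at least $\alpha^{-2}$. Set
$$J=b+2,\qquad\theta=\frac\alpha\Lambda,\qquad\sigma=\frac\alpha{\Lambda^9},\qquad\eta=\frac\sigma{\Lambda^3},$$
$$\eta_0=\frac q{\alpha N},\qquad\sigma_0=\Lambda^3\eta_0\sqrt T,\qquad\nu=\frac{\Lambda\sqrt N}K,\qquad\eta_1=\sqrt{\frac q{N(1+qd\nu^2)}}.$$

**Queries:** Let $\tilde f_i(x)=\min_{w\in\mathbb R^d}f_i(w)+\|w-x\|^2/(2\alpha)$. This Moreau envelope is convex, 1-Lipschitz and $(1/\alpha)$-smooth, and $f_i-\alpha/2\le\tilde f_i\le f_i$. In epoch $t$, gradients are evaluated at a point $\bar x^{t-1}\in\mathcal W^q$. Define
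$$U_{i,t}=\{\pm e_j\otimes\nabla\tilde f_i(\bar x_j^{t-1}):j\in[q]\}\subset\mathbb R^{qd},$$
where $e_j\otimes g$ has $g$ in block $j$ and zeros elsewhere. The *name* of such a vector is its sign and its index $j$. Define the seminorms
$$|x|_{i,t}=\max_{u\in U_{i,t}}\langle x,u\rangle,\qquad|x|_t=\frac1K\sum_i|x|_{i,t}.$$
Let $\operatorname{dir}_{i,t}(x)$ be a maximizing $u$, with ties broken by name. For all $x,x'$,
$$\langle x,\operatorname{dir}_{i,t}(x')\rangle\ge|x|_{i,t}-2|x-x'|_{i,t}.\tag3$$

**Tree aggregation:** Arrange the dyadic intervals $I\subseteq[N]$ in a binary tree, with depth $\operatorname{dep}(I)$ and the root at depth 0. Let $\mathcal D(s)$ be the set of left children whose right sibling contains $s$. These at most $b$ intervals partition $\{1,\dots,s-1\}$. The algorithm uses independent noise vectors in $\mathbb R^{qd}$:
$$z_I^l\sim\mathcal N(0,\sigma^2\mathbb I),\qquad\hat z_I^t\sim\mathcal N(0,\sigma_0^2\mathbb I),\qquad\zeta_s\sim\mathcal N(0,\nu^2\mathbb I).$$

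---

**Algorithm 1:** $\mathcal A_{\text{meta-blur}}$: private selection and recovery of $q$ meta models

1. Let $H$ be the $q$-fold product of a finite $(1/K)$-net of $\mathcal W$. Run the mechanism of Section 4.1 with $c_S=KF_S/16$, $a=\Lambda$ and $\tau^2=\sigma^2/(J\Lambda)$. Keep only $y$.
2. Draw $\xi_1,\dots,\xi_J$ i.i.d. from $\mathcal N(0,\sigma^2\mathbb I)$, and set $y_l=y+\xi_l-\frac1J\sum_{l'}\xi_{l'}$.
3. Draw $i_1,\dots,i_N$ independently and uniformly from $[K]$. Set $x_1=\bar x^0=0$.
4. **For** each epoch $t=1,\dots,T$ and each round $s$ of that epoch:
   - (a) For $l\in[J]$, set $\displaystyle p_s^l=y_l+\sum_{I\in\mathcal D(s)}\operatorname{dep}(I)\Big[z_I^l+\eta\sum_{s'\in I:\,k_{s'}\ge l}v_{s'}\Big]$.
   - (b) Set $\displaystyle r_s=\sum_{I\in\mathcal D(s)}\Big[\hat z_I^t+\eta_0\sum_{s'\in I}u_{s'}\Big]$.
   - (c) Let $k_s$ be the largest $l\in[J-1]$ with $|p_s^{l+1}-p_s^l|_{i_s,t}>\theta$, or $0$ if there is none. If $k_s\ge1$, set $v_s=\operatorname{dir}_{i_s,t}(p_s^{k_s+1}-p_s^{k_s})$.
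   - (d) Set $u_s=\operatorname{dir}_{i_s,t}(p_s^{k_s+1}-r_s)$.
   - (e) Set $\displaystyle x_{s+1}=\operatorname{Proj}_{\mathcal W^q}\Big(x_s-\eta_1\Big[\zeta_s+\frac1K\sum_i\operatorname{dir}_{i,t}(x_s-r_s)\Big]\Big)$.
   - (f) If $s$ is the last round of the epoch, set $\bar x^t=\frac1s\sum_{s'\le s}x_{s'}$.

**Output:** $\bar x^T$.

---

The levels $p_s^l$ answer the queries of the sampled task. Their answers train an estimate $r_s$ of $h$, whose noise is redrawn in every epoch. All tasks then use $r_s$ in the gradient step (e).

**Theorem 4.** *(Privacy guarantee) Algorithm 1 is $(1,\delta)$-DP on task level, even if all iterates $x_s$ are published.*

*Proof.* Fix neighbors that differ in task $i$. Since $N\le K$, index $i$ is drawn more than $\Lambda$ times with probability at most $1/\Lambda!\le\delta/2$. Condition on an index sequence for which this does not happen. If $c_I$ counts the occurrences of $i$ in $I$, then $\sum_{I\ne[N]}c_I^2\le b\Lambda^2$.

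Step 1 has $\Delta=1/8$, so it contributes at most $1/4$ to $D_\Lambda$. Regard each square bracket in step 4 as released when it is first used. Given earlier releases, $(k_s,v_s,u_s)$ depends only on $f_{i_s}$. The brackets in (a), (b) and (e) are therefore Gaussian mechanisms with sensitivities $2\eta c_I$, $2\eta_0c_I$ and $2/K$. By (F1),
$$D_\Lambda\le\frac14+2\Lambda\Big(\frac{Jb\Lambda^2\eta^2}{\sigma^2}+\frac{Tb\Lambda^2\eta_0^2}{\sigma_0^2}+\frac N{K^2\nu^2}\Big)\le\frac14+\frac6\Lambda\le\frac12 .$$
This gives $(1,\delta/2)$-DP conditionally. Removing the conditioning adds $\delta/2$. $\square$

**Theorem 5.** *(Utility guarantee for $\epsilon=1$) For every normalized input $S$, Algorithm 1 satisfies*
$$\mathbf EF_S(\bar x^T)-\min F_S=O\Big(\frac{\Lambda q\sqrt d}K+\Lambda^8\Big(\frac qK\Big)^{1/3}\Big).$$

For smaller $\epsilon$, we run Algorithm 1 with parameter $\delta/2$ on $\lfloor\epsilon K/6\rfloor$ tasks sampled with replacement. If $\epsilon K<12$, we return $0$.

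**Theorem 6.** *(Utility guarantee) The subsampled algorithm is $(\epsilon,\delta)$-DP on task level. Its excess empirical and population losses are both at most $GM\beta$, where*
$$\beta=\tilde O\Big(\frac{q\sqrt d}{\epsilon K}+\Big(\frac q{\epsilon K}\Big)^{1/3}\Big).$$

### 4.3 Transfer risk

A new task must also decide which meta model to use. We let it compute $w_{h_j}(Z)$ for each $j$ from $n$ points, and choose the best of these on $n$ further points. Suppose that $\ell(w,z)-\ell(w',z)$, after centering, is $\varsigma$-sub-Gaussian under every task and for all $w,w'\in\mathcal W$. Assumption 1 always permits $\varsigma=LM$. If the loss is a 1-Lipschitz function of $\langle w,x\rangle$ and $x$ is uniform on the sphere of radius $L$, then $\varsigma=O(LM/\sqrt d)$.

**Theorem 7.** *(Transfer risk) Let Assumption 1 hold and let $n\ge2\log q$. With the meta models of Theorem 6, the expected excess transfer risk is at most*
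$$\frac{3L^2}{\lambda n}+\frac\lambda2V_c^2+3\varsigma\sqrt{\frac{\log q}n}+\min\{2L,\lambda M\}\,M\beta .$$
*For $\lambda=L/\big((V_c+M\sqrt\beta)\sqrt n\big)$, this is*
$$O\Big(\frac{LV_c+\varsigma\sqrt{\log q}+LM\sqrt\beta}{\sqrt n}\Big).$$

Local training has rate $LM/\sqrt n$. When $V_c\ll M$ and $\varsigma\sqrt{\log q}\ll LM$, Theorem 7 improves on it with $\tilde O(q\sqrt d/\epsilon)$ tasks, regardless of $n$.

The term in $\varsigma$ cannot be dropped. Take $\mathcal W=[-M/2,M/2]$ and $\ell(w,z)=Lzw$, with two equally likely tasks in which $z\in\{\pm1\}$ has mean $\pm1/(4\sqrt n)$. Then $V_c=0$ for $q=2$. Yet $2n$ points distinguish the two tasks only with constant error probability, so every learner has excess transfer risk $\Omega(LM/\sqrt n)$.

Theorems 5–7 are proved in Appendix A.

## 5 Lower Bound

**Theorem 8.** *(Lower bound) Under the conditions of Theorem 2, there is a set $\mathcal W$ on which every task-level $(\epsilon,\delta)$-DP algorithm has worst-case excess empirical loss*
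$$\Omega\Big(GM\cdot\Big(\min\Big\{1,\frac{\sqrt d}\kappa\Big\}+\min\Big\{\frac d\kappa,\ \kappa^{-1/3}\Big\}\Big)\Big).$$
*The same bound holds for the excess population loss.*

The second term arises as follows. About $k^{3/2}$ tasks with linear losses can push two meta models to opposite vertices of a $k$-dimensional cube, without favoring any particular pair. The learner then cannot hedge by averaging. Another $\Theta(k)$ tasks pose a selection problem among $e^{\Omega(k)}$ such pairs, which a private algorithm cannot solve. The proof is in Appendix B.

## 6 Conclusion and Future Work

We determined, up to logarithmic factors, the cost of task-level privacy for the clustering-based objective of [1] with arbitrary convex Lipschitz meta losses. In high dimension this cost is the same as if the clusters were known.

Several questions remain. Step 1 of our algorithm optimizes over a net of exponential size, and our guarantees do not apply to the alternating heuristic of [1]. Since (1) contains $k$-means, the natural computational goal is polynomial time for fixed $q$ and fixed accuracy. We have also not determined the population rate for $\kappa>d^{3/2}$, and we do not claim that the transfer risk bound is optimal.

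## A Proof of results in Section 4

### A.1 Auxiliary lemmas

In Lemmas 9 and 10 we fix $S$ and condition on the hidden vector $h$ drawn in step 1. A covariance calculation shows that $y_1,\dots,y_J$ are then independent with law $\mathcal N(h,\sigma^2\mathbb I)$. We write $t$ for the epoch of round $s$. Since $\alpha<1$, we have $q\le K$. The choice of $C_0$ ensures $\Lambda\ge\max\{J,64\}$ and $NJ(2q)^2\le e^\Lambda$.

**Lemma 9.** *(Accuracy of the levels) With probability at least $1-e^{-\Lambda}$, every round $s$ satisfies $|p_s^{k_s+1}-h|_{i_s,t}\le\alpha$.*

*Proof.* **Step 1: a fixed noise vector for each level.** Work in the space with one copy of $\mathbb R^{qd}$ per dyadic interval. Let $\Phi_s(u)$ have block $u$ at every interval containing $s$, and zero elsewhere. Then $\|\Phi_s(u)\|^2\le\Lambda$ for $\|u\|\le1$. If $s'\in I\in\mathcal D(s)$, exactly $\operatorname{dep}(I)$ intervals contain both $s'$ and $s$, so
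$$\langle\Phi_{s'}(v),\Phi_s(u)\rangle=\operatorname{dep}(I)\langle v,u\rangle.$$
Let $X_l$ have block $y_l-h$ at the root, block $\operatorname{dep}(I)z_I^l$ at the right sibling of each left child $I$, and zero elsewhere. Then
$$\langle p_s^l-h,u\rangle=\Big\langle X_l+\eta\sum_{s'<s:\,k_{s'}\ge l}\Phi_{s'}(v_{s'}),\ \Phi_s(u)\Big\rangle.\tag4$$
The $X_l$ are independent centered Gaussians. Put $Y_l=X_{l+1}-X_l$ for $l<J$, and $Y_J=X_J$. Each $Y_l$ has covariance at most $(2\Lambda\sigma)^2\mathbb I$.

**Step 2: short descriptions of the queries.** Let $N_l=|\{s:k_s\ge l\}|$, so $N_0=N$. Fix $l\in[J]$. Condition on the indices, on all $\hat z$ and $\zeta$, and on $X_1,\dots,X_{l-1}$. These are independent of $Y_l$.

The *record* for level $l$ lists each round with $k_s\ge l-1$, together with $k_s$ and the names of $u_s$ and, when defined, $v_s$. It has $N_{l-1}$ entries, and there are at most $e^{\Lambda m}$ possible records with $m$ entries.

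The record determines all sets $U_{i_s,t}$. To see this, replay the algorithm while maintaining only levels $1,\dots,l-1$, together with $r_s$ and $x_s$. In a listed round, the record supplies the updates. In an unlisted round we have $k_s\le l-2$, so $k_s$, $v_s$ and $u_s$ are determined by the maintained levels. Every possible record defines such a replay, and its queries do not depend on $Y_l$.

**Step 3: the bias is explained by a short vector.** Fix a record with $m$ entries. Write $Y_l=A\xi$, where $\xi$ is standard Gaussian and $\|A\|\le2\Lambda\sigma$. Let $B$ be the set of $\xi'$ such that $\langle A\xi',\Phi_s(u)\rangle\le4\Lambda^2\sigma$ for all of the at most $2qN$ queries in the replay. Its Gaussian measure is at least $1-2qNe^{-2\Lambda}\ge1/2$. By Gaussian concentration,
$$\Pr\big[\operatorname{dist}(\xi,B)>2\sqrt{\Lambda(m+1)}\big]\le e^{-2\Lambda(m+1)}.$$
A union bound over all records and levels has total failure probability at most $J\sum_{m\ge0}e^{\Lambda m-2\Lambda(m+1)}\le e^{-\Lambda}$. Outside this event, take $E_l=A(\xi-\xi')$, where $\xi'$ is the nearest point of the set $B$ for the actual record. Then for all $l$, all $s$ and all $u\in U_{i_s,t}$,
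$$\|E_l\|^2\le16\Lambda^3\sigma^2(N_{l-1}+1),\qquad\langle Y_l-E_l,\Phi_s(u)\rangle\le4\Lambda^2\sigma.\tag5$$

**Step 4: corrections become rarer.** Fix $1\le l<J$, and let $\omega_s=\eta\sum_{s'<s:\,k_{s'}=l}\Phi_{s'}(v_{s'})$. Updates from higher levels cancel in (4), so
$$\langle p_s^{l+1}-p_s^l,u\rangle=\langle Y_l-\omega_s,\Phi_s(u)\rangle.$$
If $k_s=l$, then (5) gives $\langle E_l-\omega_s,\Phi_s(v_s)\rangle>\theta-4\Lambda^2\sigma$. In that round, $\|E_l-\omega_s\|^2$ decreases by at least
$$2\eta(\theta-4\Lambda^2\sigma)-\eta^2\Lambda\ge\eta\theta=\Lambda^5\sigma^2.$$
It is unchanged in other rounds. Hence the number of rounds with $k_s=l$ is at most $16(N_{l-1}+1)/\Lambda^2\le(N_{l-1}+1)/(4J)$.

Sum this bound over levels $l,\dots,J-1$. Since the counts $N_l$ are nonincreasing in $l$, we get $N_l\le(N_{l-1}+1)/4$. They are integers, so $N_l\le N_{l-1}/2$. Thus $N_{J-1}\le N/2^{b+1}<1$, which means $N_{J-1}=0$.

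Level $J$ is never updated, so (4) and (5) give $|p_s^J-h|_{i_s,t}\le8\Lambda^2\sigma\le\theta$. By the definition of $k_s$, consecutive levels from $k_s+1$ to $J$ differ by at most $\theta$ in this seminorm. The total error is at most $J\theta\le\alpha$. $\square$

**Lemma 10.** *(Tracking) Algorithm 1 satisfies*
$$\frac1N\sum_s\mathbf E|r_s-h|_t\le7\alpha,\qquad\frac1N\sum_s\mathbf E|x_s-h|_t\le15\alpha+\frac{\Lambda q\sqrt d}K.$$

*Proof.* Let $w_s=\eta_0\sum_{s'<s}u_{s'}$. The difference $r_s-w_s$ is a sum of at most $b$ vectors $\hat z^t_I$. These are independent of $\bar x^{t-1}$ and $i_s$. Therefore $\mathbf E|r_s-w_s|_{i_s,t}$ and $\mathbf E|r_s-w_s|_t$ are both at most
$$\sigma_0\sqrt{2b\log(2q)}\le\Lambda\sigma_0\le\alpha,$$
where we used $q/K=\alpha^3/\Lambda^{21}$.

Telescoping $\|h-w_s\|^2$ gives
$$\frac1N\sum_s\langle h-w_s,u_s\rangle\le\frac q{2\eta_0N}+\frac{\eta_0}2\le\alpha.$$
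On the event of Lemma 9, (3) gives
$$|h-w_s|_{i_s,t}\le\langle h-w_s,u_s\rangle+2\alpha+2|r_s-w_s|_{i_s,t}.$$
Outside that event, $|h-w_s|_{i_s,t}\le1+\eta_0N\le2K$, and $2Ke^{-\Lambda}\le\alpha$. Hence $\frac1N\sum_s\mathbf E|h-w_s|_{i_s,t}\le6\alpha$. The index $i_s$ is independent of $(w_s,\bar x^{t-1})$, so we may replace $|\cdot|_{i_s,t}$ by $|\cdot|_t$ in this expectation. The triangle inequality proves the first claim.

Let $g_s=\frac1K\sum_i\operatorname{dir}_{i,t}(x_s-r_s)$. By (3),
$$|x_s-h|_t\le\langle g_s,x_s-h\rangle+2|r_s-h|_t.$$
The noise $\zeta_s$ is centered and independent of $(x_s,g_s)$. Telescoping $\mathbf E\|x_s-h\|^2$ therefore gives
$$\frac1N\sum_s\mathbf E\langle g_s,x_s-h\rangle\le\frac q{2\eta_1N}+\frac{\eta_1(1+qd\nu^2)}2\le\sqrt{\frac qN}+\frac{\Lambda q\sqrt d}K.$$
Since $\sqrt{q/N}\le\alpha$, the second claim follows. $\square$

For generalization, write $P\psi=\mathbf E_{f\sim P}\psi(f)$, and write $P_S\psi$ for the average over $S$.

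**Lemma 11.** *(One-sided covers) For every $P$ and $a\in(0,1]$, there is a map $x\mapsto x^{(a)}$ from $\mathcal W^q$ to a finite set $\mathcal C_a\subset\mathcal W^q$ such that*
$$\log|\mathcal C_a|=O\big(qa^{-2}\log(2dq/a)\big),\qquad P\big(\phi(x^{(a)})-\phi(x)\big)_+\le2a.$$

*Proof.* For $v\in\mathcal W$, let $g_f(v)$ be the minimum-norm subgradient of $f$ at $v$. By the $\varepsilon$-net theorem for halfspaces [21], there is a set $\mathcal G(v)$ of $\mathrm{poly}(2dq/a)$ vectors in the unit ball that meets every open halfspace having probability greater than $a/q$ under the law of $g_f(v)$.

Given a target $w\in\mathcal W$, start at $v=0$. Whenever $P[f(v)>f(w)+a]>a/q$, convexity shows that some $g\in\mathcal G(v)$ has $\langle g,v-w\rangle>a$. Replace $v$ by $\operatorname{Proj}_{\mathcal W}(v-ag)$. This decreases $\|v-w\|^2$ by more than $a^2$, so the process stops within $a^{-2}$ steps. It therefore has at most $\mathrm{poly}(2dq/a)^{1/a^2}$ possible endpoints.

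Apply this to each block of $x$. Then $\phi_f(x^{(a)})-\phi_f(x)$ exceeds $a$ with probability at most $a$, and it never exceeds 1. $\square$

**Lemma 12.** *(Generalization) If a $(1,\delta)$-DP algorithm has excess empirical loss at most $\beta_0$ on every input, then its excess population loss is $\tilde O(\beta_0+(q/K)^{1/3})$.*

*Proof.* Let $x$ be the output on $S\sim P^K$. We may assume $\beta_0+(q/K)^{1/3}\le1$. Let $a_*$ be this quantity rounded up to an integer power of $1/2$, and note that $\delta\le a_*$.

For $a\in\{1,\frac12,\dots,a_*\}$, put $\psi_a=\phi(x^{(a)})-\phi(x)$. Lemma 11 and (F3) give $\mathbf EP_S(\psi_a)_+=O(a)$. Near-optimality of $x$ gives $\mathbf EP_S\psi_a\ge-\beta_0$. Since $|\psi_a|=2(\psi_a)_+-\psi_a$, we obtain $\mathbf EP_S|\psi_a|=O(a)$. Applying (F3) again gives $\mathbf EP|\psi_a|=O(a)$.

Set $x^{(2)}=0$ and $\mathcal C_2=\{0\}$, and let $\chi_a=\phi(x^{(a)})-\phi(x^{(2a)})$. Then
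$$\phi(x)=\sum_a\chi_a-\psi_{a_*},\qquad\mathbf EP\chi_a^2\le\mathbf EP|\chi_a|=O(a).$$
Apply Bernstein's inequality with a union bound over $\mathcal C_a\times\mathcal C_{2a}$, which does not depend on $S$. This yields a random variable $m_a\ge0$ with $\mathbf Em_a=\tilde O(q/a^2)$ and
$$(P-P_S)\chi_a\le\sqrt{2m_aP\chi_a^2/K}+2m_a/K.$$
By Cauchy–Schwarz,
$$\mathbf E(P-P_S)\phi(x)\le O(a_*)+\sum_a\tilde O\Big(\sqrt{\frac q{aK}}+\frac q{a^2K}\Big)=\tilde O(a_*).$$
Finally, $\mathbf EF_S(x)\le\beta_0+\mathbf E\min F_S\le\beta_0+\min F_P$. $\square$

### A.2 Proof of Theorem 5

*Proof.* The claim is trivial if $\alpha\ge1$. Otherwise, Theorem 3 gives
$$\mathbf EF_S(h)\le\min F_S+\frac1K+\frac{8q}{K\tau^2}\le\min F_S+2\alpha.\tag6$$

We compare $\bar x^T$ with $h$ by the usual Frank–Wolfe averaging argument (see also [22]). Let $\hat x^t$ be the mean of the $x_s$ in epoch $t$, so that $\bar x^t=\bar x^{t-1}+(\hat x^t-\bar x^{t-1})/t$. Fix $i$ and $j$, and put $g=\nabla\tilde f_i(\bar x_j^{t-1})$. Smoothness and then convexity give
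$$\begin{aligned}t\tilde f_i(\bar x_j^t)&\le t\tilde f_i(\bar x_j^{t-1})+\langle g,\hat x_j^t-\bar x_j^{t-1}\rangle+\frac1{2\alpha t}\\&\le(t-1)\tilde f_i(\bar x_j^{t-1})+\tilde f_i(h_j)+\langle g,\hat x_j^t-h_j\rangle+\frac1{2\alpha t}.\end{aligned}$$
Summing over $t$ and dividing by $T$, we obtain
$$f_i(\bar x_j^T)\le f_i(h_j)+\frac1N\sum_s|x_s-h|_{i,t}+\frac\alpha2+\frac{1+\log T}{2\alpha T}.$$
The error terms do not depend on $j$, and the last one is at most $\Lambda\alpha$. Minimize over $j$, average over $i$, and apply Lemma 10 and (6). The excess loss is $O(\Lambda\alpha+\Lambda q\sqrt d/K)$. $\square$

### A.3 Proof of Theorem 6

*Proof.* Privacy follows from Theorem 4 and (F2). The subsample consists of $\lfloor\epsilon K/6\rfloor$ i.i.d. draws from $P_S$. Theorem 5 and Lemma 12, applied with population $P_S$, therefore give the bound on the excess empirical loss. The subsampled algorithm is itself $(1,\delta)$-DP, so a second application of Lemma 12 gives the population bound. $\square$

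### A.4 Proof of Theorem 7

*Proof.* Fix the published models $h_1,\dots,h_q$ and the new task $\mu$. By the sub-Gaussian maximal inequality, validation costs at most $\varsigma\sqrt{2\log q/n}$ in expectation. Stability of regularized risk minimization gives $\mathbf ER_\mu(w_{h_j}(Z))\le\mathbf EL_Z(h_j)+2L^2/(\lambda n)$, as in [1, Appendix A.3]. Hence
$$\mathbf ER_\mu(\hat w)\le\min_j\mathbf EL_Z(h_j)+\frac{2L^2}{\lambda n}+\varsigma\sqrt{\frac{2\log q}n}.\tag7$$

We next exchange the minimum and the expectation. Remove the term $\ell(w,z_i)/n$ from the objective defining $L_Z(h_j)$. Let $w_j^{-i}$ and $A_j^{-i}$ be the minimizer and the minimum of what remains. By $\lambda$-strong convexity,
$$-\frac{L^2}{2\lambda n^2}\le L_Z(h_j)-A_j^{-i}-\frac{\ell(w_j^{-i},z_i)}n\le0.$$
Put $B_j=L_Z(h_j)-L_Z(h_1)$. Given all points other than $z_i$, the centered $B_j$ is thus sub-Gaussian with parameter $\varsigma/n+L^2/(2\lambda n^2)$. By Jensen's inequality, the increments of its Doob martingale have the same parameter. It follows that
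$$\min_j\mathbf EL_Z(h_j)-\mathbf E\min_jL_Z(h_j)\le\mathbf E\max_j(\mathbf EB_j-B_j)\le\varsigma\sqrt{\frac{2\log q}n}+\frac{L^2}{2\lambda n}.\tag8$$

Average (7) and (8) over $\mu$, and let $P$ be the law of $L_Z$. For any $h$, each task may use the point of $W_\mu$ closest to $\{h_1,\dots,h_q\}$, and this choice does not depend on $Z$. Therefore $\min F_P\le\mathbf E_\mu\min R_\mu+\lambda V_c^2/2$. Theorem 6 with $G=\min\{2L,\lambda M\}$ completes the proof. $\square$

## B Proof of Theorem 8

### B.1 Reduction to separated groups

Let $r=\lfloor1/\epsilon\rfloor$ and $K'=\lfloor K/r\rfloor\ge q\kappa/2$. Given at most $K'$ tasks, repeat each $r$ times and pad with zero functions. By group privacy, the induced algorithm is $(1,\delta')$-DP with $\delta'=er\delta\le e/(CK')$. An excess of $X$ in its *summed* loss gives excess at least $X/(2q\kappa)$ in the original problem. It therefore suffices to construct instances with
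$$X=\Omega(q\min\{\kappa,\sqrt d\})\qquad\text{and}\qquad X=\Omega(q\min\{d,\kappa^{2/3}\}),$$
and to take the harder of the two. Below, $c$ is a small absolute constant, and $C$ is large relative to $1/c$.

Let $\mathcal B$ be the unit ball in $\mathbb R^{\lfloor d/2\rfloor}$. For $k\le d/2$, let $\mathcal Q=[-1/\sqrt k,1/\sqrt k]^k$, and put $\mathcal W=\mathcal B\times\mathcal Q$. Since $d\ge C\log q$, there are points $a_1,\dots,a_q\in\mathcal B$ at pairwise distance at least $1/2$. A task in group $g$ has loss
$$f(u,w)=16\|u-a_g\|+\psi(w),$$
where $\psi:\mathcal Q\to[0,2]$ is convex and 1-Lipschitz. The diameter and Lipschitz constant are absolute constants, and rescaling supplies the factor $GM$.

Say that a model $(u,w)$ *belongs to* group $g$ if $\|u-a_g\|<1/4$. Let $b_g$ count the output models that belong to $g$, so $\sum_gb_g\le q$. A task has loss at least 4 on every model that does not belong to its group.

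### B.2 The first term

Take $k=\lfloor d/2\rfloor$ and $q$ groups of $m=\lfloor c\min\{\kappa,\sqrt d\}\rfloor$ tasks. Independently for each group, draw $p$ uniformly from $\mathcal Q$. Then draw $m$ independent vertices $x_i$ of $\mathcal Q$ with independent coordinates and mean $p$, and set $\psi_i(w)=1-\langle x_i,w\rangle$.

Let $w_g$ be the $\mathcal Q$-part of the first output model belonging to $g$, or $0$ if there is none. The summed loss of the group is at least
$$\sum_i\psi_i(w_g)-2m(b_g-1),\tag9$$
as one checks separately for $b_g=0$, $b_g=1$ and $b_g\ge2$.

We use the fingerprinting identity [15]. Let $\vartheta$ be uniform on $[-1,1]$, and let $X_i\in\{\pm1\}$ be conditionally independent with mean $\vartheta$. For a bounded statistic $A$, put $\bar A(\vartheta)=\mathbf E[A\mid\vartheta]$. Differentiation and integration by parts give
$$\mathbf E\Big[A\sum_i(X_i-\vartheta)\Big]=\mathbf E[(1-\vartheta^2)\bar A'(\vartheta)]=2\mathbf E[\vartheta A].$$
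Applying this to each coordinate yields
$$\mathbf E\sum_i\langle w_g,x_i\rangle=\Big(1+\frac m2\Big)\sum_i\mathbf E\langle w_g,x_i-p\rangle.$$

Condition on the means of all groups. An independent copy $x_i'$ satisfies $\mathbf E|\langle w_g,x_i'-p\rangle|\le1/\sqrt k$. By (F3), each term in the last sum is at most $e/\sqrt k+2\delta'$. Hence $\mathbf E\sum_i\langle w_g,x_i\rangle\le m/4$. In contrast, the vertex with the signs of $p$ achieves expected value $m/2$. Summing (9) over the groups and using $\sum_g(b_g-1)\le0$ gives $X\ge qm/4$.

### B.3 The second term

Take $k=\lfloor c\min\{d,\kappa^{2/3}\}\rfloor$, $m=\lfloor k/10\rfloor$ and $R=\lceil\sqrt k\rceil$.

Choose a maximal set of vertices of $\mathcal Q$, called codewords, whose pairwise inner products have absolute value at most $1/2$. By Hoeffding's inequality and maximality, there are at least $e^{k/8}/2\ge3\cdot2^m$ codewords. Assign each pair of vertices $\pm v$ to a codeword $o$ maximizing $|\langle v,o\rangle|$. This partitions the vertices into symmetric *cells*. If $v$ lies in the cell of $o'\ne o$, then
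$$|\langle v,o\rangle|\le\tfrac12\big(|\langle v,o\rangle|+|\langle v,o'\rangle|\big)\le\tfrac12\max_\pm\|o\pm o'\|\le\tfrac{\sqrt3}2<\tfrac78.\tag{10}$$

Create $\lfloor q/2\rfloor$ groups, each with two kinds of tasks.

- **Linear tasks.** For each coordinate $l$ and each sign, there are $R$ tasks with $\psi(w)=1/\sqrt k\pm w_l$.
- **Selection tasks.** For $i\in[m]$, let $V_i$ be a union of cells that includes each cell independently with probability $1/2$. Set
$$\psi_i(w)=\max\Big\{0,\ \max_{v\in V_i}\langle v,w\rangle-\tfrac78\Big\}.$$

All sets $V_i$ are independent. If $q$ is odd, add one extra group of $m$ tasks with $\psi=0$. The total number of tasks is $O(qk^{3/2})\le K'$.

**The optimum.** Give each main group the two models $(a_g,\pm o)$ for a codeword $o$, and give the extra group the model $(a_g,0)$. The linear tasks have zero loss. With probability at least $1-e^{-3}$, some cell is missed by all $m$ sets $V_i$ of the group. By (10), its codeword gives zero loss to the selection tasks as well. Otherwise their summed loss is at most $m/8$. The expected optimum is thus at most $0.05\,m/8$ per main group.

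**The algorithm.** Suppose $b_g=2$, and let $w,w'$ be the $\mathcal Q$-parts of the two models. Let $v_g$ be a vertex with the signs of $w-w'$, and put
$$\Delta_g=(1-\langle v_g,w\rangle)+(1+\langle v_g,w'\rangle).$$
Both summands are nonnegative. The linear tasks lose at least
$$R\sum_l\big(2/\sqrt k-|w_l-w_l'|\big)=R\sqrt k\,\Delta_g\ge m\Delta_g.$$
A selection task with $v_g\in V_i$ also has $-v_g\in V_i$, so it loses at least $1/8-\Delta_g$ on each of the two models. With $n_g=|\{i:v_g\in V_i\}|$, the group therefore loses at least $n_g/8$.

If $b_g\ne2$, let $v_g$ be a fixed vertex. In all cases, the group loses at least
$$\big(n_g-m(b_g-2)\big)/8.$$
Indeed, this expression is nonpositive for $b_g\ge3$, and for $b_g\le1$ the linear tasks alone lose at least $2R\sqrt k\ge2m$. The extra group loses at least $-m(b_g-1)/8$. Since $\sum_gb_g\le q$, the total loss is at least $\sum_gn_g/8$, where the sum is over the main groups.

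The vertex $v_g$ is a function of the private output, and it lies in an independent copy of $V_i$ with probability $1/2$. By (F3),
$$\mathbf En_g\ge m(1/2-\delta')/e\ge0.15\,m.$$
Subtracting the optimum gives $X\ge\lfloor q/2\rfloor m/80=\Omega(qk)$. This proves the bound on the excess empirical loss.

### B.4 Population loss

Suppose an $(\epsilon,\delta)$-DP algorithm on $K$ tasks has excess population loss at most $\beta_0$ for every $P$. Given $6K$ tasks, run it on $K$ tasks sampled with replacement. The resulting algorithm has excess empirical loss at most $\beta_0$, and it is $(\epsilon,2\delta)$-DP by (F2). The empirical lower bound for $6K$ tasks, with $C$ enlarged, completes the proof. $\square$
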